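# Cooperative opinion dynamics with one missing direct coupling: An exponential lower bound for consensus criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-topic opinion model of Ahn et al. with cooperative inverse-proportional feedbacks, the exact sign function and Filippov solutions. The initial opinions are independent and uniform on $[0,1]$. For positive semidefinite coupling matrices, the probability of complete consensus is zero or one, and a connectivity test decides which. We show that no efficient criterion exists for indefinite matrices. For every fixed $\eta\in(0,1/2)$, it is EXPTIME-hard to tell from the coupling matrices whether this probability is at least $1-\eta$ or at most $\eta$. Every deterministic algorithm for this task needs, in the worst case, time exponential in the number of topics. The bound holds for networks of 21 agents that miss the known sufficient condition by a single direct coupling. The gains of these networks are rational, written in binary, and have exponentially large ratios.

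## I. Introduction

When a group discusses several topics, disagreement on one topic can change how its members compromise on another. Linear models of this effect were analyzed in [3], [4]. In [1], published in journal form as [2], Ahn, Tran, Trinh, Moore, Ye and Liu proposed a nonlinear model whose matrix weights depend on the signs of the opinion differences. For positive semidefinite coupling matrices they obtained an exact graph condition for consensus [1, Theorem 3]. For indefinite matrices they showed that it suffices for each topic to have a connected graph of direct couplings [1, Theorem 4]. They also observed that consensus can occur when this condition fails [1, Remark 4]. This leaves the question of how to recognize, from the coupling matrices, the networks in which it typically does.

Computational lower bounds are known for other dynamics. In [5], averaging systems with programmable, state-dependent communication graphs were shown to simulate Turing machines. In [6], convergence of majority dynamics on directed graphs was shown to be PSPACE-complete. The closest result is that of Šíma and Orponen [7], whose symmetric continuous-time Hopfield networks simulate polynomial-space computations despite having a Lyapunov function. Online gradient descent has the same power [8]. These simulations start from a prepared state. In the question above no initial state is prescribed, and the model has no directed edges, repulsion or external inputs.

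The contributions of this paper are as follows. First, we show that the sufficient condition of [1] is also necessary for consensus with probability one. Second, and mainly, we show that when one direct coupling is missing, it is EXPTIME-hard to distinguish consensus with high probability from disagreement with high probability. Since EXPTIME differs from P, this rules out a polynomial-time criterion without any unproved hypothesis. We know of no earlier complexity lower bound for this model.

Several tools are borrowed. Driving a Lyapunov system by an internal clock is an idea of [7]. The tape encoding follows [9], and the iterated tent map follows [10]. Geometrically decreasing weights, which suppress feedback, appear in [11] and are credited there to Krentel. Our registers and readout imitate charge sharing and sense amplifiers in electronic circuits. The work here is to obtain exact arithmetic, for exponentially many steps, from attractive couplings and random initial opinions.

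Section II fixes the model. Section III gives the exact conditions and states the lower bound, Section IV constructs the hard networks, and Section V concludes.

## II. Modeling

There are $n\ge2$ agents and $d$ topics. Let $x_{i,p}$ be the opinion of agent $i$ on topic $p$, and put $\Delta^{ij}_p=x_{j,p}-x_{i,p}$. Each pair of agents has a symmetric coupling matrix $K^{ij}=K^{ji}=[k^{ij}_{pq}]$, whose entries are nonnegative and are called *gains*. The cooperative inverse-proportional model of [1] is

$$\dot x_{i,p}=\sum_{j\ne i}\chi^{ij}_p\sum_{q}k^{ij}_{pq}|\Delta^{ij}_q|,\qquad \chi^{ij}_p=-\chi^{ji}_p\in\operatorname{Sgn}\Delta^{ij}_p. \tag{1}$$

Here $\operatorname{Sgn}$ is the sign, with $\operatorname{Sgn}0=[-1,1]$. Solutions are absolutely continuous, and differential relations hold almost everywhere. This is the Filippov interpretation of the discontinuity; see [12]. We call the $j$-th term of (1) the *flux* of topic $p$ on the edge $ij$.

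**Definition 1.** Following [1], a positive gain $k^{ij}_{pq}$ is a *direct coupling* if $p=q$ and a *cross coupling* otherwise. Let $\mathcal G_p$ be the graph of direct couplings of topic $p$. The network is *all-topic coupled* if every $\mathcal G_p$ is connected. We call it *one coupling short* if it is not all-topic coupled but becomes so when one direct coupling is added.

**Definition 2.** *Complete consensus* means that $\Delta^{ij}_p(t)\to0$ for all $i,j,p$. The *consensus probability* $\mathcal P$ is the probability of this event when the $x_{i,p}(0)$ are independent and uniform on $[0,1]$.

System (1) is the subgradient flow of

$$E(x)=\tfrac12\sum_{i<j}\sum_{p,q}k^{ij}_{pq}|\Delta^{ij}_p||\Delta^{ij}_q|.$$

Since $2|a||b|=(|a|+|b|)^2-a^2-b^2$, the function $E$ is a convex function minus a quadratic form. Hence solutions exist, are unique, and satisfy $\dot E=-\|\dot x\|^2$ [13, Ch. III]. Uniqueness follows from monotonicity and Gronwall's inequality, so it persists when terms $w(t)|\Delta^{ij}_p|$ with given $w(t)\ge0$ are added to $E$. All fluxes are attractive. Thus each topic keeps its mean, and the interval spanned by its opinions never grows.

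**Example 1.** Let two agents have one cross coupling, of gain $\rho/2$. Their differences $b,b'$ on the two topics obey

$$\dot b\in-\rho|b'|\operatorname{Sgn}b,\qquad \dot b'\in-\rho|b|\operatorname{Sgn}b'.$$

The quantity $b^2-b'^2$ is conserved. If initially $|b'|\le\frac35|b|$, then $|b|$ keeps at least $\frac45$ of its value, and $b'$ vanishes within time $3/(4\rho)$.

## III. Analysis

We first check that the limiting opinions exist. Let $k_{\min}$ be the smallest positive gain, and let $\mu=4k_{\min}\sin^2(\pi/2n)$.

**Lemma 1.** *Every solution has a limit $x(\infty)$ with $E(x(\infty))=0$, and $\|x(\infty)-x(0)\|\le\sqrt{2E(x(0))/\mu}$. In particular, topic $p$ reaches consensus if $\mathcal G_p$ is connected.*

*Proof.* Fix a time and a topic $p$, and sort the agents by opinion. Let $F_l$ be the sum of the first $l$ velocities, so that $F_0=F_n=0$. The discrete Wirtinger inequality gives

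$$\sum_i\dot x_{i,p}^2=\sum_l(F_l-F_{l-1})^2\ge4\sin^2(\pi/2n)\sum_lF_l^2.$$

At a cut between distinct opinions, $F_l$ is the sum of the nonnegative numbers $\sum_qk^{ij}_{pq}|\Delta^{ij}_q|$ over the crossing edges. Every edge with $\Delta^{ij}_p\ne0$ crosses such a cut. On a fixed edge, with $p,q$ restricted to the topics with nonzero difference,

$$\sum_p\Big(\sum_qk_{pq}|\Delta_q|\Big)^2\ge k_{\min}\sum_{p,q}k_{pq}\Delta_q^2\ge k_{\min}\sum_{p,q}k_{pq}|\Delta_p||\Delta_q|.$$

Therefore $\|\dot x\|^2\ge2\mu E$, and $E$ decays exponentially. As in Łojasiewicz's classical argument, integrating $\|\dot x\|\le-\dot E/\sqrt{2\mu E}$ bounds the length of the trajectory. ∎

### A. Case of Positive Semidefinite Couplings

In terms of $\mathcal P$, the criterion of [1, Theorem 3] reads as follows.

**Theorem 1.** *Suppose that every $K^{ij}$ is positive semidefinite. Then $\mathcal P=1$ if the network is all-topic coupled, and $\mathcal P=0$ otherwise.*

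*Proof.* The first case is Lemma 1. By semidefiniteness, $k^{ij}_{pp}=0$ implies $k^{ij}_{pq}=0$ for all $q$. So the mean of topic $p$ on each component of $\mathcal G_p$ is conserved. Distinct components have distinct means almost surely. ∎

### B. General Cases

Half of this criterion survives for indefinite matrices.

**Theorem 2.** *For arbitrary coupling matrices, $\mathcal P=1$ if and only if the network is all-topic coupled.*

*Proof.* Sufficiency is [1, Theorem 4], or Lemma 1. Suppose that $\mathcal G_p$ is disconnected. Choose $x^*\in(0,1)^{nd}$ with all other topics in consensus, and with topic $p$ nonconstant but constant on each component of $\mathcal G_p$. Then $E(x^*)=0$. By Lemma 1, solutions starting close enough to $x^*$ end close to $x^*$, and so in disagreement. ∎

Our main result concerns the remaining networks. We use deterministic one-tape Turing machines with alphabet $\{0,1\}$ and blank $0$. An input $w$ is written as $1w_11w_2\cdots$. After halting, a machine keeps its accepting or rejecting state and moves right forever.

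**Theorem 3.** *Fix $\eta\in(0,1/2)$ and a machine $\mathcal M$. There are constants $c>0$ and $m_0$ with the following property. Let $\mathcal M$ halt on $w$ within $2^m$ steps, where $m\ge\max(|w|,m_0)$. From $w$ and $m$ one can compute, in time polynomial in $m$, a network with 21 agents, $d=O(m)$ topics and rational gains such that:*

1. *The network is one coupling short.*
2. *If $\mathcal M$ accepts $w$, then $\mathcal P\ge1-\eta$.*
3. *If $\mathcal M$ rejects $w$, then with probability at least $1-\eta$, two limiting opinions on one topic differ by at least $c/20$.*

The proof occupies Section IV.

**Corollary 1.** *Fix $\eta\in(0,1/2)$. Consider networks of 21 agents that are one coupling short, with rational gains written in binary. Distinguishing $\mathcal P\ge1-\eta$ from $\mathcal P\le\eta$ is EXPTIME-hard. Moreover, there is $\alpha>0$ such that no deterministic algorithm does so in time $2^{\alpha d}$ times a polynomial in the input length.*

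*Proof.* For a language in EXPTIME, apply Theorem 3 with $m$ polynomial in $|w|$. By the time hierarchy theorem [14], some language is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. For this language we can take $m=O(|w|)$, so that $d\le C|w|$ for a constant $C$. Take $\alpha=1/(2C)$. ∎

**Remark 1.** The answer $1/2$ approximates $\mathcal P$ within additive error $1/2$. By Corollary 1, no deterministic polynomial-time algorithm achieves any smaller constant error.

## IV. Construction

Two topics will store the configuration of $\mathcal M$. A clock makes selected agents average their opinions on these topics in a prescribed order. The answer appears as a doubly exponentially small difference. It is then amplified, and it decides whether one last topic, the *flag*, reaches consensus.

Implied constants depend only on $\eta$ and $\mathcal M$, and $m$ is sufficiently large. Put

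$$\tau=2^{m^2},\qquad\varepsilon=2^{-m^3},\qquad t_*=m^{10}\tau^3,\qquad\Gamma=2^{m^{12}}.$$

A quantity is *negligible* if it is $O(\varepsilon\tau^C)$ for a constant $C$. It is then smaller than every fixed power of $1/\tau$, and its integral over $[0,t_*]$ is negligible too. Gains assigned to the same entry are added, and unassigned gains are zero.

### A. Agents and Topics

The agents form three blocks. Block $B_0$ is one pair $b^+,b^-$, called the *bus*. Block $B_1$ consists of nine pairs $r^+,r^-$, called *registers*, one of which is a spare register $O$. Block $B_2$ is a single agent. Fix an edge $e_1$ between $B_0$ and $B_1$, and an edge $e_2$ between $B_1$ and $B_2$.

There are two *data topics* and one *holder* topic. All other topics are *block topics*. They are a *reference*, a *timer*, the flag $f$, $L=\lceil4/\eta\rceil$ *guards*, and $O(m)$ *nodes*.

A topic *decays at rate $\gamma$* if it has direct gain $\gamma/21$ on every pair of agents. This adds $-\gamma(x_{i,p}-\bar x_p)$ to $\dot x_{i,p}$, where $\bar x_p$ is its mean. The data topics decay at rate $m^{-6}$. All other topics except the flag decay at rate $\varepsilon$.

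On every edge inside a block, each block topic has direct gain $\Gamma^2$, and cross gain $\Gamma$ with the holder. The holder has no further couplings. All gains introduced later are $O(2^{m^{11}})$.

For a block topic $p$ with block means $X_0,X_1,X_2$, put

$$z_p=X_1-X_0,\qquad s_p=X_2-X_1,\qquad\sigma_p=s_p+z_p/10.$$

Thus $\sigma_p$ is $X_2$ minus the mean over $B_0\cup B_1$. On a data topic, the *value* of a register or of the bus is the opinion of its plus agent minus that of its minus agent.

**Definition 3.** An initial state is *good* if $|\sigma_p|\ge2^{1-m}$ for every node $p$, and each of the following numbers is at least $2c$:

- the modulus of every difference of the holder inside a block;
- $|s_{\rm ref}|$, $|z_{\rm tim}|$ and $|\sigma_f|$;
- for each data topic, the modulus of the sum of the eight register values other than $O$;
- the maximum of $|z_p|-|z_f|$ over the guards $p$.

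By exchangeability, the last number is positive with probability $L/(L+1)$. The others are positive almost surely, and none of their distributions depends on $m$. Fix $c$, a power of $1/2$, so that the listed conditions fail with probability at most $\eta/2$. The condition on the nodes fails with probability $O(m2^{-m})$. Hence the initial state is good with probability at least $1-\eta$. From now on we assume that it is.

**Lemma 2.** *From a time $t_0=O(1/\Gamma)$ until $t_0+t_*$, every block topic is constant on each block. Before $t_0$, the data topics and the block means change negligibly.*

*Proof.* Let $\xi_p$ be the deviation of a block topic from its block means. As long as the holder's differences inside the blocks are at least $c$ in modulus, whenever $\xi_p\ne0$ we have

$$\tfrac{d}{dt}\|\xi_p\|\le-\Gamma^2\|\xi_p\|-c\Gamma+O(m2^{m^{11}}).$$

So $\xi_p$ vanishes within time $O(1/\Gamma)$ and stays zero, and $\int\|\xi_p\|dt=O(\Gamma^{-2})$. The holder therefore moves by $O(m/\Gamma+\varepsilon t_*)$, and its differences stay above $c$. The couplings involving $\Gamma$ move neither the data topics nor the block means, which gives the last claim. ∎

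We move the time origin to $t_0$ and work on $[0,t_*]$. At the new origin, Definition 3 holds with its thresholds halved. Put $R(t)=|s_{\rm ref}(t)|$ and $R_0=R(0)\in[c,1]$. Summing (1) over blocks of sizes 2, 18 and 1 gives the effect of the following couplings.

- A *link* of strength $k$ between $p$ and $q$ is a cross gain $9k/5$ on $e_1$. It adds $-k|z_q|\operatorname{Sgn}z_p$ to $\dot z_p$, and symmetrically for $q$.
- A *leak* of rate $k$ is a direct gain $9(k-\varepsilon)/5$ on $e_1$. Together with the decay, it adds $-kz_p$ to $\dot z_p$.
- A *feed* of strength $k$ is a cross gain $18k$ on $e_2$ between $p$ and the reference. It adds $kR\operatorname{Sgn}s_p$ to $\dot z_p$.

Fluxes between $B_0$ and $B_1$ leave $\sigma_p$ unchanged. The only further couplings of the reference will be feeds of negligible strength. Hence $R$ is nonincreasing and $\dot R$ is negligible. The effect of a feed on $z_p$ does not depend on $|s_p|$, so all nodes can work with the common scale $R_0$.

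### B. Exact Arithmetic by Averaging

We call the two data topics *sides* 1 and 2, and describe them by the rescaled opinions $e^{t/m^6}(x_{i,p}-\bar x_p)$. This removes their decay, and their differences remain at most 1.

The two sides have cross gain $\rho/2$ on the edge $b^+b^-$, where $\rho=1/(200\tau)$. We call this coupling the *reaction*. It acts on the two bus values as in Example 1. It never moves a bus value away from zero, and it has no effect while one bus value stays zero.

An *instruction* consists of a side and one of these edge sets:

- $\mathrm{Mix}(r)$: the edges $r^+b^+$ and $r^-b^-$;
- $\mathrm{Mix}^-(r)$: the edges $r^+b^-$ and $r^-b^+$;
- $\mathrm{Clear}(r)$: all four of these edges;
- $\mathrm{Equalize}$: the edges of $\mathrm{Mix}(r)$ for all nine registers.

Each instruction in use has its own *control node* $p$, which has cross gain $\varepsilon$ with that side on those edges. In rescaled opinions, these edges attract with *weight* $\varepsilon|z_p|e^{t/m^6}$.

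A *program* assigns at most one instruction to each of a sequence of consecutive time slots. We say that it is *executed* if:

- each slot has length in $[\tau,2\tau]$, and the first starts after time $\tau$;
- from time $m^6$ on, each weight vanishes outside the slots assigned to its instruction;
- each weight has integral at least 20 over each slot assigned to it.

Section IV-C will ensure this.

Consider a slot in which the other side's bus is zero, or in which the instruction is a Clear. Then *the instruction replaces the opinions on each component of its edge set by their mean, exactly*. Indeed, these means are conserved. The deviation from them has norm at most $\sqrt{20}$, and while it is nonzero its norm decreases at a rate of at least the weight divided by $\sqrt{20}$.

Our program starts with $\mathrm{Clear}(O)$ on each side. It then performs Equalize and $\mathrm{Clear}(O)$ on side 1, and the same on side 2. Before the first slot, the register values have changed negligibly. So the eight registers other than $O$ on side $k$ now have a common value $\lambda_k$, with $c/20\le|\lambda_k|\le4/5$. With $J=16/c$, this gives

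$$1/J\le|\lambda_1/\lambda_2|\le J. \tag{2}$$

On each side, all ten pairs now have the same midpoint. Exchanging plus and minus agents while reflecting about this midpoint preserves the equations for any given weights. By uniqueness, the pairs keep this midpoint, so their values describe them completely.

We call $\lambda_k$ the *unit* of side $k$. The *content* of a register is its value divided by the unit. The operations below may shrink both units by a common factor, so (2) persists. They start and end with both buses and both spare registers at zero.

**Lemma 3.** *Each of the following operations on the contents of non-spare registers takes $O(1)$ slots and preserves all other contents.*

1. *$r\leftarrow0$, $r\leftarrow r/2$, $r\leftarrow2r$, and $r\leftarrow r\pm\tilde r$ for another register $\tilde r$ on the same side.*
2. *For $r,r'$ on opposite sides, clear $r'$ and replace $r$ by a number $\mathrm{Test}(r,r')$. This number equals $r$ if $r'=0$, equals $0$ if $|r'|\ge2J|r|$, and has modulus at least $|r|/2$ if $|r|\ge2J|r'|$.*

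*Proof.* Clearing is an instruction. To halve $r$, use $\mathrm{Mix}(r)$ and $\mathrm{Clear}(O)$. To double its content, halve all other registers on both sides.

To add, halve $r$ and apply $\mathrm{Mix}(\tilde r)$ or $\mathrm{Mix}^-(\tilde r)$, then $\mathrm{Mix}(r)$ and $\mathrm{Clear}(O)$. The two values are now $(r\pm\tilde r)/4$ and $\tilde r/2$. Halve $\tilde r$ once and every other register twice.

For the test, let $r,r'$ denote the initial values and $b,b'$ the corresponding buses. Apply $\mathrm{Mix}(r')$, so that $b'=r'/2$, and then $\mathrm{Mix}(r)$. Without the reaction, the second slot would end with $b=r/2$. The sign is monotone, so the deviation from that motion is at most the integral of the reaction. During the slot $|b|\le|r|$ and $|b'|\le|r'|/2$. Since $2\tau\rho=1/100$, at its end

$$|b-r/2|\le|r'|/200,\qquad|b'-r'/2|\le|r|/100.$$

Now leave 150 slots idle. By (2), it suffices to treat three cases.

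- If $r'=0$, the reaction never acts, and $b=r/2$.
- If $|r'|\ge2|r|$, then $|b|\le0.255|r'|$ and $|b'|\ge0.495|r'|$. By Example 1, the wait ends with $b=0$.
- If $|r|\ge2|r'|$, then $|b|\ge0.4975|r|$ and $|b'|\le0.26|r|$. The wait ends with $b'=0$ and $|b|\ge|r|/4$.

One bus is now zero, so $\mathrm{Clear}(O)$ on the side of $r'$ leaves $b$ unchanged. After it, apply $\mathrm{Mix}(O)$, $\mathrm{Clear}(r)$, $\mathrm{Mix}(O)$, $\mathrm{Mix}(r)$, $\mathrm{Clear}(O)$ on the side of $r$. This stores $2b/16$ in $r$. Finally, clear $r'$ and halve all other registers four times. ∎

The third case of the test is inexact. Its result will be used only as the second argument of another test, which removes the error.

**Lemma 4.** *There is a program that consists of $O(m)$ slots, then $2^m$ repetitions of a fixed sequence of $P=O(1)$ slots, then $O(1)$ slots, and has the following outcome. Both buses are zero. A register $Y$ has content zero on one side and a nonzero integer on the other. It is zero on side 1 if and only if $\mathcal M$ accepts $w$.*

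*Proof.* On each side, one register keeps the content 1, and $Y$ is a work register. By Lemma 3, any fixed affine function of the other contents with dyadic coefficients can be formed in $Y$. Define

$$\mathrm{Not}(y)=4J\,\mathrm{Test}(1/(4J),y).$$

It is computed on the side opposite to $y$. It equals exactly 1 if $y=0$, and exactly 0 if $|y|\ge1/2$.

Six registers remain on side 1. Three are accumulators. One, $Q$, holds the machine state as an integer. With $\beta=8J^2$, the last two hold

$$T_R=\sum_{i\ge0}\alpha_i\beta^{-i},\qquad T_L=\sum_{i\ge0}\alpha_{-1-i}\beta^{-i},$$

where $\alpha_i$ is the tape symbol at offset $i$ from the head. After clearing these six registers, we set $Q$ and load the input by $2|w|$ operations $T_R\leftarrow\alpha+T_R/\beta$.

Each $T\in\{T_R,T_L\}$ is at most $1/(4J^2)$ if its leading digit is 0, and at least 1 otherwise. So that digit is exactly

$$\mathrm{Not}(\mathrm{Not}(\mathrm{Test}(T,1/(2J)))),$$

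computed on a copy of $T$ in $Y$. Append both digits to $Q$ by $Q\leftarrow2Q+Y$. Then $Q$ encodes the state, $\alpha_0$ and $\alpha_{-1}$.

For each of the finitely many codes $k$, the next state is a constant. If the machine writes $\alpha$, the next pair $(T_L,T_R)$ is

$$\big(\alpha+T_L/\beta,\ \beta(T_R-\alpha_0)\big)\quad\text{or}\quad\big(\beta(T_L-\alpha_{-1}),\ \alpha_{-1}+(T_R-\alpha_0+\alpha)/\beta\big)$$

for a right or a left move. Thus each of the three updates is a bounded dyadic affine function $U_k$. Let $H$ be a power of 2 that exceeds $2J$ times all these bounds. Then

$$\mathrm{Test}\big(U_k,\ H(\mathrm{Not}(Q-k)-1)\big)$$

equals $U_k$ if $Q=k$, and 0 otherwise. Sum these values over $k$ in the accumulators, move the sums to $Q,T_L,T_R$, and clear the accumulators. This performs one step of $\mathcal M$ exactly, by a fixed sequence of instructions.

After $2^m$ steps, put $\mathrm{Not}(Q-q_{\rm acc})$ in $Y$ on side 2, where $q_{\rm acc}$ is the accepting state. Then put $Q-q_{\rm acc}$ in $Y$ on side 1. ∎

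Let $\Theta-1$ be the number of slots, so that $\Theta=P2^m+O(m)$. The register with content 1 is at most halved in each slot. Hence the final units have modulus at least $(c/20)2^{-\Theta}$.

### C. The Clock

The timer has a leak of rate $\nu=1/(2\Theta\tau)$, and its links will have negligible strength. Hence $|z_{\rm tim}|/R_0$ and its derivative differ negligibly from

$$\omega(t)=e^{-\nu t}|z_{\rm tim}(0)|/R_0$$

and its derivative, where $\omega(0)\in[c,1/c]$. Writing $y_+=\max(y,0)$, define the phase

$$\theta=(2\Theta-4\Theta\omega/c)_+.$$

Slot $j$, for $0\le j\le\Theta-2$, is the interval in which $\theta$ rises from $j$ to $j+1$. We have $0\le\dot\theta\le1/\tau$ always, and $\dot\theta\ge1/(2\tau)$ in the slots. The first slot starts no earlier than $(\ln2)/\nu>\tau$. So the slots have the required timing.

*Ideal signals.* The tent map

$$\Lambda(y)=\big(1-(2y-1)_+-(1-2y)_+\big)_+$$

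vanishes outside $[0,1]$. Its iterate $\Lambda^{k+1}$ has $2^k$ equally spaced peaks. For a progression of slots $\{j+lP:0\le l<2^k\}$, the function

$$\Big(3-4P+4P\,\Lambda^{k+1}\Big(\Big(\frac{\theta-j-\frac12+\frac P2}{P2^k}\Big)_+\Big)\Big)_+ \tag{3}$$

equals $(3-8\,\mathrm{dist})_+$, where dist is the distance from $\theta$ to the nearest midpoint $j+lP+\frac12$.

Split the program into $P$ progressions with $k=m$ and $O(m)$ progressions with $k=0$. The *drive* of an instruction is $-1$ plus the sum of (3) over its progressions. It is at most 2. In terms of $\theta$, it is at least 1 in the middle quarter of each assigned slot, and it equals $-1$ outside the middle three quarters of these slots.

These formulas form an acyclic circuit of $O(m)$ gates, each the positive part of an affine function. Its outputs are the positive parts of the drives, and they feed no other gate. All gate values lie in $[0,8\Theta]$. Replace every positive dependence on a gate $y$ by a negative dependence on a new gate $(8\Theta-y)_+$. The circuit becomes

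$$y_0=\theta,\qquad y_i=\Big(h_i-\sum_{j<i}W_{ij}y_j\Big)_+\quad(1\le i\le M),$$

with $M=O(m)$, $W_{ij}\ge0$ and $1\le h_i\le2^{O(m)}$. The row sums of $W$ are at most some $A$ with $1\le A=O(m)$. In particular, $|\dot y_i|\le A^i/\tau$.

*Nodes.* A node with *amplitude* $a\in[2^{-O(m^4)},\varepsilon]$ and *bias* $h\in[1,2^{O(m)}]$ has a leak of rate 1 and a feed of strength $ah$. Its further couplings lie on edges between $B_0$ and $B_1$, so they push $z$ toward zero. Since (1) is invariant under reflecting one topic, we may assume $\sigma(0)\ge2^{-m}$ for every node.

We have $|z(t)|\le e^{-t}+ah$, and $\sigma$ changes negligibly. Hence $|z|\le2ah$ and $s>0$ from time $m^5$ on. After that, $\dot z\ge ahc/2$ whenever $z<0$. So from time $2m^5$ on, the variable $u=z/(aR_0)$ satisfies $0\le u\le2^{O(m)}$ and

$$\dot u\ge hR/R_0-u-I,\qquad\text{with equality when }u>0. \tag{4}$$

Here the *inhibition* $I\ge0$ is the total coefficient of $-\operatorname{Sgn}z$ contributed by the further couplings, divided by $aR_0$.

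For gate $i$, use a node with amplitude $a_i=\varepsilon^{i+1}$ and bias $h_i$, where $h_0=2\Theta$. Link node 0 to the timer with strength $4\Theta a_0/c$. Link node $i$ to node $j<i$ with strength $W_{ij}a_i/a_j$. The nodes of the output gates are the control nodes.

**Lemma 5.** *The program is executed.*

*Proof.* An earlier node $j$ contributes $W_{ij}u_j$ to the inhibition of node $i$. A later node $l$ contributes $W_{li}(a_l/a_i)^2u_l$, which is negligible. Only control nodes are inhibited by the data.

For any other clock node, put $\delta_i=|u_i-y_i|$. If $u_i>y_i$, then (4) is an equality. If $u_i<y_i$, then $y_i$ equals its affine argument. In both cases

$$\dot\delta_i\le-\delta_i+A\max_{j<i}\delta_j+(A^i+1)/\tau,$$

with the maximum omitted for $i=0$. By induction,

$$\delta_i\le3(i+1)A^i/\tau\quad\text{for }t\ge2m^5+(i+1)m^3.$$

Since $A^M=2^{O(m\log m)}$, these errors tend to zero even after multiplication by $A$. Thus, from time $3m^5$ on, a positive control node satisfies

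$$\dot u\le\text{drive}+\tfrac18-u.$$

The drive is $-1$ before the first slot, so $u=0$ by time $m^6$, and $u\le3$ afterwards. Wherever the drive is $-1$, the node reaches zero within four time units and stays there. The last eighth of a slot lasts at least $\tau/8$. So the node vanishes outside its assigned slots.

For $t\ge\tau$, the inhibition by the data is $O(e^{-\tau/m^6}/a_i)$, which is negligible. In the middle quarter of an assigned slot we therefore have $\dot u\ge\frac34-u$. So $u\ge\frac12$ for at least one time unit, during which the weight $\varepsilon a_iR_0ue^{t/m^6}$ exceeds 20. ∎

### D. Reading the Answer

Add two *latch nodes* with amplitude $\varepsilon$ and bias 1, and write $v_1,v_2$ for their variables $u$. Link them to each other with strength 2, and link each to the timer with strength $4\varepsilon/c$. Latch node $k$ also has cross gain $\varepsilon$ with side $k$ on the edges of $\mathrm{Mix}(Y)$.

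Add a *release node* with amplitude $\varepsilon^2$ and bias 1. Link it to the timer with strength $8\varepsilon^2/c$, to latch node 1 with strength $10\varepsilon$, and to each guard with strength $\varepsilon^3$.

**Lemma 6.** *The latch nodes vanish from time $m^6$ until after the last slot, so they do not disturb the program. If $\mathcal M$ accepts $w$, then $u_{\rm rel}=0$ on $[m^6,t_*]$. If it rejects, then $u_{\rm rel}\ge1/4$ on $[\tau^2,t_*]$.*

*Proof.* Put $g=(R-4|z_{\rm tim}|/c)/R_0\le1$. By (4),

$$\dot v_k\ge g-v_k-2v_{3-k}-I_k,\qquad\text{with equality when }v_k>0, \tag{5}$$

where $I_k\ge0$ is the inhibition by the data and the release node. For the release node, the right side of (4) differs negligibly from

$$1-8\omega/c-10v_1-u_{\rm rel}. \tag{6}$$

So $u_{\rm rel}=0$ from time $m^6$ at least until $\omega=c/6$.

The function $g$ and its derivative differ negligibly from $1-4\omega/c$ and its derivative. Hence $|\dot g|=O(\nu)$, and $\dot g\ge\nu/5$ while $\omega\ge c/16$. Also $g<-1/2$ before the first slot, and $g$ is negligibly close to $-1/\Theta$ at the end of the last. So $g$ has a unique zero $t_g=O(\Theta\tau)$, which comes after the last slot. By (5), $v_1=v_2=0$ on $[m^6,t_g]$, and $v_1,v_2\le1$ afterwards.

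Let $v$ be the latch variable of the side on which $Y=0$, and let $v'$ be the other, with inhibition $I'$ in (5). On the side of $v$, both $Y$ and the bus stay zero, so the data do not inhibit $v$. In the rejecting case $v=v_2$, which has no link to the release node. In the accepting case we argue for as long as $u_{\rm rel}$ stays zero. In both cases, then, the term $I_k$ for $v$ vanishes.

Put $D=v-v'$. By (5), $\dot D\ge D+I'$ where $v'>0$, and $\dot D\ge g-D$ almost everywhere on the set where $v'=0$. Since $D<0$ forces $v'>0$, Gronwall's inequality gives $D\ge0$. Moreover,

$$\dot D\ge\min(D+I',\ g-D). \tag{7}$$

We next bound the initial imbalance. Put $Z=\exp(\Theta\tau/m^5)$ and $\zeta=Z^{-2}/2$. On the side of $v'$, let $G$ be the distance between the rescaled values of $Y$ and the bus. Lemma 4 and the bound on the units give $G(t_g)\ge1/Z$. Since $t_g=O(\Theta\tau)$, on $[t_g,t_g+\zeta]$ we have

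$$\dot G\ge-4\varepsilon^2R_0v'e^{t/m^6}\ge-Z,\qquad I'\ge\frac{5Ge^{-t/m^6}}{9R_0}\ge\frac GZ.$$

So $I'\ge\zeta$ on this interval, and $g\ge\nu\zeta/10$ on its second half. By (7),

$$D(t_g+\zeta)\ge\nu\zeta^2/40\ge Z^{-5}.$$

Afterwards $g\ge2Z^{-5}$, so (7) keeps $D\ge Z^{-5}$.

Once $\omega\le c/5$, we have $g\ge1/8$. Whenever $D\le3g/4$, inequality (7) then gives $\dot D\ge D/3$, and hence $\frac{d}{dt}\ln(D/g)\ge\frac14$. So $D\ge3g/4$ holds after a further time $20\ln Z$, and it persists. From then on $\dot v'\le-g/2$ whenever $v'>0$, so $v'$ vanishes within 16 more time units.

The passage from $\omega=c/5$ to $\omega=c/6$ takes time $2\Theta\tau\ln(6/5)$, which exceeds $20\ln Z+16$. Thus $v\ge1/5$ and $v'=0$ from $\omega=c/6$ on.

If $\mathcal M$ accepts, then $v_1=v\ge1/5$. Expression (6) is at most $-1$, so the release node never leaves zero. If $\mathcal M$ rejects, then $v_1=v'=0$. Expression (6) is at least $\frac12-u_{\rm rel}$ once $\omega\le c/16$, which happens before time $\tau^2/2$. ∎

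### E. Proof of Theorem 3

Give each guard a leak of rate $\tau^{-3}$, and link it to the flag with strength $k_f=2^{m^{11}}$. Give the flag a direct gain $\kappa=m^{-6}\tau^{-3}$ on $e_2$ and a feed of strength $\varepsilon$.

This completes the network. It has $O(m)$ topics, and its gains are computable in time polynomial in $m$. Every topic except the flag is directly coupled on all pairs, so it reaches consensus by Lemma 1. The graph $\mathcal G_f$ has the two components $B_0$ and $B_1\cup B_2$. This proves part 1.

Since the initial state is good, some guard $p$ has $|z_p|-|z_f|\ge c$ at time zero. Until $z_f$ first vanishes,

$$\tfrac{d}{dt}|z_f|\le-k_f|z_p|+1,\qquad\tfrac{d}{dt}|z_p|\ge-k_f|z_f|-1.$$

So $|z_p|-|z_f|$ increases, and $z_f$ vanishes before time 1, at a moment when $|z_p|\ge c$. It stays zero as long as $k_f|z_p|>1$.

*Accepting case.* The release node affects this guard negligibly before time $m^6$, and by Lemma 6 not at all afterwards. Hence $|z_p|\ge\frac c2e^{-m^{10}}>1/k_f$ and $z_f=0$ on $[1,t_*]$. On this interval $s_f=\sigma_f$, so while $\sigma_f\ne0$,

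$$\tfrac{d}{dt}|\sigma_f|=-\tfrac{21}{20}\big(\kappa|\sigma_f|+18\varepsilon R\big)\le-\kappa|\sigma_f|-\varepsilon c.$$

Thus $\sigma_f$ vanishes within time $O(m^3/\kappa)=O(m^9\tau^3)$, which is less than $t_*$. The flag is then in consensus and remains so. This proves part 2.

*Rejecting case.* From time $\tau^2$ on, Lemma 6 shows that every guard $q$ with $z_q\ne0$ satisfies

$$\tfrac{d}{dt}|z_q|\le-\tau^{-3}|z_q|-c\varepsilon^5/4.$$

So at time $t_1=m^4\tau^3$, every guard is constant on $B_0\cup B_1$. This remains true for all later times, including those after $t_*$. Indeed, apart from its uniform decay, a guard is coupled only inside $B_0\cup B_1$, so its variance on that set cannot increase.

Up to time $t_1$, the total flux of the flag on $e_2$ is at most $(\kappa+18\varepsilon)t_1=O(m^{-2})$. Only this flux can change $\sigma_f$ or increase $|z_f|$. Hence at time $t_1$,

$$|z_f|=O(m^{-2}),\qquad|\sigma_f|\ge c-O(m^{-2}).$$

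The means of the flag on $B_1\cup B_2$ and on $B_0$ therefore differ by $|z_f+s_f/19|\ge c/20$.

Between these two sets the flag is coupled only to the guards, on $e_1$, where their differences are now zero forever. Both means are therefore conserved after $t_1$. So two limiting opinions differ by at least $c/20$, which proves part 3. ∎

**Remark 2.** A rational good state can be written down in polynomial time, since Definition 3 constrains a bounded number of topics jointly and each node separately. Deciding complete consensus from a *given* rational initial state is therefore EXPTIME-hard for the same networks.

## V. Conclusion

For the cooperative model with exact signs, the sufficient condition of [1] characterizes consensus with probability one. It cannot be refined into an efficient test for consensus with high probability. With 21 agents and one direct coupling missing, telling probability $0.99$ from probability $0.01$ already takes deterministic time exponential in the number of topics.

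The proof uses sliding motions, exact equalities among certain gains, and exponentially large gain ratios. It makes no claim about the sigmoid smoothing or the proportional feedbacks of [1], or about gains restricted to $\{0,1\}$. We have not determined the least number of agents for which the bound holds, nor whether the problem belongs to EXPTIME.
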